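# Dual greedy systems and building sets of convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige showed that a dual greedy system whose basis matrices have consecutive 1's in every column comes from an abstract convex geometry. We weaken consecutiveness to a forest condition: the 1's of each column form a directed path in a rooted forest on the rows. Assuming that the greedy dual solution does not depend on how ties are broken, we prove that the choice functions satisfying this condition are exactly those given by building sets of convex geometries, and that their dual greedy polyhedra still come from convex geometries. Conversely, the facet system of every such polyhedron is of this kind, whereas consecutive 1's may require exponentially many redundant inequalities. For a nondegenerate dual greedy system, the forest condition is necessary and sufficient for the polyhedron to come from a convex geometry. This gives a polynomial-time test for simple polyhedra described by explicit rational dual greedy systems.

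*Keywords:* Dual greedy algorithm; Choice function; Convex geometry; Building set

## 1. Introduction

The dual greedy algorithm treats a linear program with $\{0,1\}$-inequalities by raising one dual variable at a time, with a choice function deciding which variable comes next. Its prototype is Edmonds's algorithm for polymatroids [3]. It was extended to antichains of posets by Faigle and Kern [4] and Krüger [12], and to extreme points of convex geometries by Kashiwabara and Okamoto [10]. Fujishige [8, Theorems 3.2 and 3.3] proved a converse: if all basis matrices have consecutive 1's in their columns, then the system is one of those in [10]. More general greedy models were studied by Hirai [9] and by Faigle, Kern and Peis [5]. We ask which dual greedy systems without consecutive 1's still define a polyhedron of a convex geometry.

We replace consecutiveness by a weaker forest condition and keep Fujishige's assumption that ties do not affect the dual solution. The resulting choice functions are classified by building sets of convex geometries (Theorem 4.2). Their polyhedra are exactly those of [10], and no redundant inequalities are needed to obtain them (Theorem 4.4). For nondegenerate systems the forest condition is also necessary, so for these it cannot be weakened further (Theorem 5.1). For simple dual greedy polyhedra it can be tested on triples of facets (Theorem 5.3).

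Our use of centers and block systems follows Hirai's description of greedy fans by multiple-choice functions [9], and we claim no novelty for the preparatory lemmas up to Lemma 3.2. The link between choice functions and convex geometries is due to Koshevoy [11], and building sets of lattices are due to Feichtner and Kozlov [6].

## 2. Dual greedy systems and centers

Let $E$ be a finite set with $n=|E|\ge1$. We write $\chi_A$ for the characteristic vector of $A$, $x(A)$ for $\sum_{e\in A}x(e)$, and $X-e$ for $X\setminus\{e\}$. The set of nonnegative vectors vanishing outside $X$ is denoted by $\mathbb R_+^X$.

A *choice function* $C$ assigns to each nonempty $X\subseteq E$ a nonempty subset $C(X)\subseteq X$. For $w\in\mathbb R_+^E$ it defines the following procedure.

> **Dual greedy algorithm.** Start with $Z_1=E$, $u=w$ and $\lambda=0\in\mathbb R^{2^E}$. For $i=1,\dots,n$:
> 1. Put $X_i=C(Z_i)$ and choose $e_i\in X_i$ with $u(e_i)$ minimum.
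> 2. Put $\lambda_{X_i}=u(e_i)$, subtract $\lambda_{X_i}\chi_{X_i}$ from $u$, and put $Z_{i+1}=Z_i-e_i$.

An execution is a *run*, with *basis* $(X_1,\dots,X_n)$ and *coefficient vector* $\lambda$. It satisfies $w=\sum_A\lambda_A\chi_A$. Since $e_i$ lies in $X_i$ and in no later set, the vectors $\chi_{X_i}$ are linearly independent. For the same reason:

**(R)** For any successive choices $e_i\in X_i=C(Z_i)$ and any $t_i\ge0$, these choices form a run on $\sum_i t_i\chi_{X_i}$ with coefficients $t_i$.

The sets $Z_1,\dots,Z_{n+1}$ occurring in runs are called *reachable*. Let $\mathcal A=\mathcal A(C)$ be the family of sets occurring in bases. For $f:\mathcal A\to\mathbb R$ consider the system

$$x(A)\le f(A)\qquad(A\in\mathcal A),\tag{2.1}$$

its solution set $P(f)$, and the dual of maximizing $w\cdot x$ over $P(f)$:

$$\min\Big\{\sum_{A\in\mathcal A}f(A)y_A\ \Big|\ \sum_{A\in\mathcal A}y_A\chi_A=w,\ y\ge0\Big\}.\tag{2.2}$$

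Taking $\mathcal A=\mathcal A(C)$ is Assumption (A0) of [8], and we do so throughout. Runs on unit vectors show that $\mathcal A$ contains all singletons. Hence $P(f)$ is full-dimensional with characteristic cone $-\mathbb R_+^E$. A polyhedron $P$ with this cone is determined by its support function $\mu(w)=\max\{w\cdot x\mid x\in P\}$ on $\mathbb R_+^E$.

We say that $C$ *works* for $f$ if, for every basis, the solution of $x(X_i)=f(X_i)$ $(i=1,\dots,n)$ belongs to $P(f)$. Then (2.1) is a *dual greedy system* and $P(f)$ a *dual greedy polyhedron*.

The first two conditions below are those of [8], with the same labels. The third is the subject of this paper.

- **(A1)** All runs on the same $w$ have the same coefficient vector, denoted by $\lambda(w)$.
- **(A3)** In every basis, $X_i\cap X_k\subseteq X_j$ whenever $i<j<k$.
- **(A3′)** In every basis, $X_i\cap X_k\subseteq X_j$ whenever $i<j<k$ and $X_j\cap X_k\ne\emptyset$.

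Condition (A3) implies (A3′), and it implies (A1) by [8, Remark 6]. Three sets $A,B,R$, occurring in this order, form a *bad triple* if $A\cap R\not\subseteq B$ and $B\cap R\ne\emptyset$. Thus (A3′) says that no basis contains a bad triple.

**Remark 1.** A basis has no bad triple if and only if there is a rooted forest on $\{1,\dots,n\}$, with parents preceding children, in which each set $\{i\mid e\in X_i\}$ is a directed path. Indeed, let the parent of $k$ be the largest $j<k$, if any, with $X_j\cap X_k\neq\emptyset$. If there is no bad triple, successive occurrences of any element are parent and child. Conversely, suppose that such a forest is given, that $i<j<k$, and that $X_i$ and $X_j$ both meet $X_k$. Then $j$ lies on the path from $i$ to $k$, so $X_i\cap X_k\subseteq X_j$. Condition (A3) is the case of the path $1,2,\dots,n$.

A *convex geometry* on $E$ is a family $\mathcal F$ of *closed* sets that contains $\emptyset$ and $E$, is closed under intersection, and in which each member other than $E$ can be extended by one element to another member. Let $\operatorname{cl}(X)$ be the smallest closed set containing $X$, and put

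$$\operatorname{ex}(X)=\{e\in\operatorname{cl}(X)\mid \operatorname{cl}(X)-e\in\mathcal F\}.$$

Call a choice function $D$ *hereditary* if $D(X)\cap Y\subseteq D(Y)$ whenever $\emptyset\ne Y\subseteq X$. We use the following standard facts [2]: $\operatorname{ex}$ is a hereditary choice function, its reachable sets are the closed sets, and $\operatorname{cl}(\operatorname{ex}(Z))=Z$ for closed $Z$.

We say that $\mathcal F$ *represents* $P$ if $P=P(g)$ for some $g$ for which $\operatorname{ex}$ works. We then call $P$ *convex-geometric*. These are the polyhedra of Kashiwabara and Okamoto [10], who characterized the functions $g$ by a submodularity condition.

Now let $\varphi$ be a map from $\mathbb R_+^E$ to a real vector space, with $\varphi(0)=0$. We shall use $\varphi=\mu$ and $\varphi=\lambda$. A nonempty $A\subseteq X$ is a *$\varphi$-center* of $X$ if

$$\varphi(w+t\chi_A)=\varphi(w)+t\varphi(\chi_A)\qquad(w\in\mathbb R_+^X,\ t\ge0).$$

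We say that $C$ *evaluates* $\varphi$ if $\varphi(w)=\sum_A\lambda_A\varphi(\chi_A)$ for every run on every $w$.

**Lemma 2.1.** *For fixed $\varphi$ the following hold.*

1. *A center $A$ of $X$ is a center of every $Y$ with $A\subseteq Y\subseteq X$.*
2. *Let $A,B$ be centers of $X$. If they are disjoint, $A\cup B$ is a center of $X$. If $A\subsetneq B$, so is $B\setminus A$.*
3. *Let $B$ be a center of $X$. If $R\subseteq X\setminus B$ is a center of $X-b$ for every $b\in B$, then $R$ is a center of $X$.*

**Proof.** Statement 1 and the first half of 2 are immediate. If $A\subsetneq B$, then

$$\varphi(w+t\chi_{B\setminus A})+t\varphi(\chi_A)=\varphi(w)+t\varphi(\chi_B).$$

Taking $w=0$ and $t=1$ gives $\varphi(\chi_{B\setminus A})=\varphi(\chi_B)-\varphi(\chi_A)$, and 2 follows.

For 3, write $w\in\mathbb R_+^X$ as $w'+s\chi_B$ with $s\ge0$ and $w'\in\mathbb R_+^{X-b}$ for some $b\in B$. Then

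$$\varphi(w+t\chi_R)=\varphi(w')+t\varphi(\chi_R)+s\varphi(\chi_B)=\varphi(w)+t\varphi(\chi_R).\qquad\square$$

**Lemma 2.2.** *A choice function $C$ evaluates $\varphi$ if and only if $C(Z)$ is a $\varphi$-center of $Z$ for every nonempty reachable $Z$. In that case every nonempty $X\subseteq E$ has a $\varphi$-center in $\mathcal A(C)$.*

**Proof.** The "if" part follows by applying the definition of a center at each step of a run.

Conversely, let $Z$ be nonempty and reachable, and let $w\in\mathbb R_+^Z$. Some run on $w$ arrives at $Z$ using only zero coefficients. The same choices form a run on $w+t\chi_{C(Z)}$, in which the coefficient of $C(Z)$ grows by $t$ and the others are unchanged. So $C(Z)$ is a center of $Z$.

Finally, a minimal reachable $Z\supseteq X$ satisfies $C(Z)\subseteq X$, and Lemma 2.1(1) applies. $\square$

**Lemma 2.3.**

1. *$C$ works for $f$ if and only if every run gives an optimal solution of (2.2). In that case $C$ evaluates the support function $\mu$ of $P(f)$, and $f(A)=\mu(\chi_A)$ for $A\in\mathcal A$.*
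2. *Suppose that $C$ evaluates the support function $\mu$ of a nonempty polyhedron $P$ with characteristic cone $-\mathbb R_+^E$. Put $f(A)=\mu(\chi_A)$. Then $P(f)=P$ and $C$ works for $f$.*

**Proof.** (1) If $C$ works, every run is optimal by complementary slackness. Conversely, given a basis, apply (R) to $w=\sum_i\chi_{X_i}$. If this run is optimal, every primal optimum satisfies all the equations $x(X_i)=f(X_i)$, so their solution is feasible. Optimality also gives $\mu(w)=\sum_A\lambda_Af(A)$ for every run, and (R) applied to $\chi_A$ gives $f(A)=\mu(\chi_A)$.

(2) Clearly $P\subseteq P(f)$. For $x\in P(f)$ and any run on $w$ we have $w\cdot x\le\sum_A\lambda_Af(A)=\mu(w)$. Hence $P(f)=P$, and all runs are optimal. $\square$

## 3. Choice functions and block systems

A *block system* $\Gamma$ assigns to each nonempty $X\subseteq E$ a nonempty family $\Gamma(X)$ of pairwise disjoint nonempty subsets of $X$, its *blocks*, such that:

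**(B1)** If $A\in\Gamma(X)$ and $A\subseteq Y\subseteq X$, then $A\in\Gamma(Y)$.

It is *complete* if it also satisfies:

**(B2)** If $B\in\Gamma(X)$, $R\subseteq X\setminus B$, and $R\in\Gamma(X-b)$ for all $b\in B$, then $R\in\Gamma(X)$.

Let $M_\Gamma(X)$ be the union of the blocks of $X$. We say that $C$ *selects from* $\Gamma$ if $C(Z)\in\Gamma(Z)$ for all nonempty reachable $Z$.

A *$\Gamma$-run* on $w$ is defined like a run, except that it starts from any $Z_1\supseteq\operatorname{supp}w$, may take any $X_i\in\Gamma(Z_i)$, and stops after $|Z_1|$ steps. Its list of sets is a *$\Gamma$-sequence on $Z_1$*. Observation (R) holds for $\Gamma$-runs as well. We write $\delta_A$ for the unit vector of $\mathbb R^{2^E}$ indexed by $A$.

**Lemma 3.1.** *All $\Gamma$-runs on $w$ have the same coefficient vector $\lambda_\Gamma(w)$. Each $A\in\Gamma(X)$ is a $\lambda_\Gamma$-center of $X$, with $\lambda_\Gamma(\chi_A)=\delta_A$. In particular, a choice function selecting from $\Gamma$ satisfies (A1).*

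**Proof.** For $u\neq0$ and $A\in\Gamma(\operatorname{supp}u)$, call the passage from $u$ to $u^A=u-(\min_Au)\chi_A$ a reduction. It makes the support smaller. By (B1), the steps of a $\Gamma$-run with positive coefficients form a sequence of reductions from $w$ to $0$.

We show by induction on $|\operatorname{supp}w|$ that all such sequences give the same coefficients. Suppose that two of them begin with $A$ and $B$. If $A=B$, the induction hypothesis applies. Otherwise $A\cap B=\emptyset$. By (B1), either reduction may follow the other with its coefficient unchanged, and $(w^A)^B=(w^B)^A$. By induction, both sequences give

$$(\min\nolimits_Aw)\delta_A+(\min\nolimits_Bw)\delta_B+\lambda_\Gamma\big((w^A)^B\big).$$

For the second statement, compare $\Gamma$-runs on $w$ and on $w+t\chi_A$ that start from $X$ with the block $A$. $\square$

**Lemma 3.2.** *If $C$ satisfies (A1), then*

$$\Gamma_C(X)=\{A\in\mathcal A\mid A\text{ is a }\lambda\text{-center of }X\}$$

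*is a complete block system from which $C$ selects. It depends only on the map $w\mapsto\lambda(w)$.*

**Proof.** By (R), a set $A$ belongs to $\mathcal A$ if and only if $\lambda(\chi_A)=\delta_A$. Hence $\lambda$ determines $\Gamma_C$, and $C$ evaluates $\lambda$. Lemmas 2.1 and 2.2 now give everything except disjointness. If $A,B\in\Gamma_C(X)$ are distinct, both have coefficient at least $1$ in $\lambda(\chi_{A\cup B})$. This forces $A\cap B=\emptyset$. $\square$

We next show that (A3′) does not depend on which blocks are selected.

**Lemma 3.3.** *Let $C$ select from $\Gamma$. Then $C$ satisfies (A3′) if and only if no $\Gamma$-sequence contains a bad triple.*

**Proof.** The "if" part holds because bases of $C$ are $\Gamma$-sequences.

For the converse, suppose first that $A$ precedes $R$ in a $\Gamma$-sequence and that $A\cap R\ne\emptyset$. Then $A\in\Gamma(A\cup R)$ by (B1), so $R\notin\Gamma(A\cup R)$. Two intersecting sets therefore have the same order in all $\Gamma$-sequences containing both.

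Now let $(A,B,R)$ be a bad triple in a $\Gamma$-sequence, and let $w$ be the sum of the characteristic vectors of that sequence. By (R) and Lemma 3.1, the basis of a run of $C$ on $w$ contains $A$, $B$ and $R$. In this basis both $A$ and $B$ precede $R$. If $A$ precedes $B$, the triple is still bad. Otherwise $A\cap B=\emptyset$, and $(B,A,R)$ is bad. $\square$

In [8], condition (A3) makes $C$ itself substitutable. Under (A3′) the corresponding property belongs to the union of all blocks.

**Theorem 3.4.** *Let $\Gamma$ be a block system and put $M=M_\Gamma$.*

1. *If $M$ is hereditary, then no $\Gamma$-sequence contains a bad triple.*
2. *If $\Gamma$ is complete and no $\Gamma$-sequence contains a bad triple, then $M$ is hereditary.*

**Proof.** (1) Suppose that $(X_i,X_j,X_k)$ is a bad triple, with $k-i$ minimum, and take $e\in(X_i\cap X_k)\setminus X_j$. Since $e\in M(Z_i)\cap Z_j$, some block $R$ of $Z_j$ contains $e$. This block is disjoint from $X_j$.

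Until $R$ is chosen, it is disjoint from the chosen sets and remains a block by (B1). Thus $R=X_l$, where $l$ is the first index after $j$ with $e\in X_l$. Since $X_k$ meets $X_j$, we have $l<k$. But then $(X_j,X_l,X_k)$ is bad, contradicting minimality.

(2) We first prove the following claim by induction on $|Y|$.

*If $y\in Y\setminus M(Y)$, there is a $\Gamma$-sequence on $Y$ in which the first set containing $y$ meets an earlier set.*

Take $B\in\Gamma(Y)$, so that $y\notin B$. If $y\notin M(Y-b)$ for some $b\in B$, put $B$ in front of the sequence given by induction. Otherwise, for each $b\in B$, let $R_b$ be the block of $Y-b$ containing $y$.

Suppose that all $R_b$ are disjoint from $B$. Then they are blocks of $Y\setminus B$ containing $y$, so they coincide. By (B2) this common set is a block of $Y$, contrary to $y\notin M(Y)$. Hence some $R_b$ meets $B$, and a sequence beginning with $B,R_b$ proves the claim.

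For heredity it suffices to show that $y\in A\in\Gamma(X)$ and $e\in X-y$ imply $y\in M(X-e)$. If $e\notin A$, this follows from (B1). Suppose that $e\in A$ and $y\notin M(X-e)$. The claim gives a sequence on $X-e$ in which the first set $R$ containing $y$ meets an earlier set $B$. Putting $A$ in front produces the bad triple $(A,B,R)$, a contradiction. $\square$

## 4. Building sets of convex geometries

Let $\mathcal F$ be a convex geometry and let $\mathcal B\subseteq\mathcal F\setminus\{\emptyset\}$. The maximal members of $\mathcal B$ contained in a closed set $Z$ are its *factors*. We call $\mathcal B$ a *building set* if the factors $K_1,\dots,K_r$ of every nonempty closed set $Z$ partition $Z$ and satisfy

$$\operatorname{ex}(Z)=\operatorname{ex}(K_1)\cup\dots\cup\operatorname{ex}(K_r).\tag{4.1}$$

This is the notion of [6] for the lattice $\mathcal F$, written in terms of extreme points. Only the form just stated will be used.

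A choice function $C$ is a *factor rule* of $(\mathcal F,\mathcal B)$ if every nonempty reachable set $Z$ is closed and $C(Z)=\operatorname{ex}(K)$ for some factor $K$ of $Z$. For $\mathcal B=\mathcal F\setminus\{\emptyset\}$ this means $C(Z)=\operatorname{ex}(Z)$, which is the situation of [8,10].

To recover a building set from $C$, we use the hypergraph on $X\subseteq E$ whose edges are the members of $\mathcal A$ contained in $X$. The words *connected* and *component* refer to this hypergraph. Each block of $\Gamma_C(X)$ is an edge and so lies in one component.

**Lemma 4.1.** *Suppose that $C$ satisfies (A1) and (A3′). Put $\Gamma=\Gamma_C$ and $M=M_\Gamma$. Then $M$ is hereditary, and for nonempty $X$,*

$$\Gamma(X)=\{M(K)\mid K\text{ is a component of }X\}.\tag{4.2}$$

**Proof.** Heredity follows from Lemmas 3.2 and 3.3 and Theorem 3.4(2). We show by induction on $|X|$ that each component of $X$ contains exactly one block of $X$. Applied to $X$ and to its components, together with (B1), this gives (4.2).

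Let $A,A'$ be distinct blocks of $X$. For $a\in A$, the set $A'$ is a block of $X-a$. Let $K_a$ be the component of $X-a$ containing it. By heredity, each element of $A-a$ lies in a block of $X-a$, which must differ from $A'$. By induction that block lies outside $K_a$. Hence $K_a\cap A=\emptyset$.

It follows that $K_a$ is a connected subset of $X-a'$ for every $a'\in A$, so $K_a\subseteq K_{a'}$. All the sets $K_a$ are therefore equal to one set $K$.

Let $R\in\mathcal A$ be contained in $X$ and meet $K$. Then $R\ne A$. Nor can $R$ properly contain $A$, since both would then be blocks of $R$. Thus $R\subseteq X-a$ for some $a\in A$, and so $R\subseteq K$. Hence $K$ is a component of $X$ containing $A'$ and not $A$. This proves that a component contains at most one block.

For existence, let $K$ be any component of $X$ and take $B\in\Gamma(X)$. We may assume that $B\cap K=\emptyset$. Then $K$ is a component of $X-b$ for each $b\in B$. By induction and (B1), $K$ has a unique block $R$, and $R\in\Gamma(X-b)$ for all $b\in B$. Now (B2) gives $R\in\Gamma(X)$. $\square$

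**Theorem 4.2.** *A choice function satisfies (A1) and (A3′) if and only if it is a factor rule of a building set $\mathcal B$ of a convex geometry $\mathcal F$. In that case $\mathcal A=\{\operatorname{ex}(K)\mid K\in\mathcal B\}$.*

**Proof.** Suppose that $C$ satisfies (A1) and (A3′). Let $M$ be as in Lemma 4.1, and let $\mathcal F$ be the family of sets reachable for $M$. It contains $\emptyset$ and $E$, and it has the one-element extension property by construction.

Let $Z,Z'\in\mathcal F$. Take a chain $E=Y_1\supset\dots\supset Y_p=Z'$ with $Y_{i+1}=Y_i-e_i$ and $e_i\in M(Y_i)$. Whenever $e_i\in Z$, heredity gives $e_i\in M(Z\cap Y_i)$. Thus every $Z\cap Y_i$ belongs to $\mathcal F$, and in particular $Z\cap Z'$ does. When $Z'=Z-e$ with $e\in Z$, the step deleting $e$ shows that $e\in M(Z)$. Hence $\mathcal F$ is a convex geometry, and $\operatorname{ex}(Z)=M(Z)$ for nonempty closed $Z$ (compare [8, Theorem 3.2]).

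Each component $K$ of a closed set $Z$ is closed. Indeed, if $Z\ne K$, then by (4.2) we can delete an element of $M(Z)\setminus K$. The result is closed and still has $K$ as a component, so we can repeat this step.

Let $\mathcal B$ consist of the nonempty connected closed sets. The factors of a closed set are then its components, and (4.1) follows from (4.2). Since $C$ selects from $\Gamma_C$, its reachable sets are closed, and (4.2) shows that it is a factor rule.

Conversely, let $C$ be a factor rule of $(\mathcal F,\mathcal B)$. Put

$$\Gamma(X)=\{\operatorname{ex}(K)\mid K\text{ is a factor of }\operatorname{cl}(X)\}.\tag{4.3}$$

These sets partition $\operatorname{ex}(X)$. If $K$ is a factor of $\operatorname{cl}(X)$ and $\operatorname{ex}(K)\subseteq Y\subseteq X$, then

$$K=\operatorname{cl}(\operatorname{ex}(K))\subseteq\operatorname{cl}(Y)\subseteq\operatorname{cl}(X),$$

so $K$ is a factor of $\operatorname{cl}(Y)$. Thus $\Gamma$ is a block system, $M_\Gamma=\operatorname{ex}$ is hereditary, and $C$ selects from $\Gamma$. Lemma 3.1 gives (A1), and Theorem 3.4(1) gives (A3′). Lemma 3.1 also gives $\lambda(\chi_{\operatorname{ex}(K)})=\delta_{\operatorname{ex}(K)}$ for every $K\in\mathcal B$, which proves the formula for $\mathcal A$. $\square$

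We turn to polyhedra. Every facet of a dual greedy polyhedron $P$ is defined by an inequality $x(A)\le\mu(\chi_A)$, and we call $A$ a *facet set*. These inequalities form the *facet system* of $P$. They occur in every system (2.1) defining $P$.

**Lemma 4.3.** *Let $\mu$ be the support function of a dual greedy polyhedron $P$. Every $\mu$-center of $X$ is a disjoint union of facet sets that are $\mu$-centers of $X$.*

**Proof.** Let $A$ be a $\mu$-center of $X$. Take an optimal dual solution for $\chi_A$ in the facet system, and a set $R$ in its support. Then $R\subseteq A$.

For $w\in\mathbb R_+^X$, let $x\in P$ be optimal for $w+\chi_A$. Since $\mu(w+\chi_A)=\mu(w)+\mu(\chi_A)$, the point $x$ is optimal for both $w$ and $\chi_A$. Complementary slackness gives $x(R)=\mu(\chi_R)$. Hence $\mu(w+t\chi_R)=\mu(w)+t\mu(\chi_R)$ for $t\ge0$, and $R$ is a center. If $R\ne A$, continue with $A\setminus R$, using Lemma 2.1(2). $\square$

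**Theorem 4.4.** *For a polyhedron $P\subseteq\mathbb R^E$ the following are equivalent.*

- (a) *$P$ is convex-geometric.*
- (b) *$P$ is defined by a dual greedy system whose choice function satisfies (A1) and (A3′).*
- (c) *$P$ is defined by a system as in (b) in which every inequality defines a facet.*

*Moreover, if a factor rule of $(\mathcal F,\mathcal B)$ works for $f$, then $\mathcal F$ represents $P(f)$ with right-hand side*

$$g(\operatorname{ex}(Z))=\sum_{K\text{ a factor of }Z}f(\operatorname{ex}(K)).\tag{4.4}$$

**Proof.** Let a factor rule of $(\mathcal F,\mathcal B)$ work for $f$. By Lemma 3.1, the blocks in (4.3) are $\lambda$-centers. They are also $\mu$-centers, because $\mu(w)=\sum_Af(A)\lambda_A(w)$. By Lemma 2.1(2), $\operatorname{ex}(Z)$ is a $\mu$-center of each nonempty closed set $Z$, and $\mu(\chi_{\operatorname{ex}(Z)})$ is the sum in (4.4). Lemmas 2.2 and 2.3(2) prove the last statement. Together with Theorem 4.2, this gives (b)$\Rightarrow$(a).

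The implication (c)$\Rightarrow$(b) is trivial. For (a)$\Rightarrow$(c), let $\mathcal F$ represent $P$. By Lemmas 2.1–2.3, $\operatorname{ex}(X)$ is a $\mu$-center of every nonempty $X$. Define

$$\Gamma(X)=\{A\subseteq\operatorname{ex}(X)\mid A\text{ is a facet set and a }\mu\text{-center of }X\}.$$

These sets cover $\operatorname{ex}(X)$ by Lemma 4.3. Condition (B1) follows from the heredity of $\operatorname{ex}$ and Lemma 2.1(1).

Suppose that distinct $A,B\in\Gamma(X)$ intersect, with $B\not\subseteq A$, say. Heredity gives $\operatorname{ex}(A\cup B)=A\cup B$, so $A\cup B$ is a center of itself. Using this and the fact that $A$ is a center of $X$, we obtain

$$\begin{aligned}
\mu(\chi_A)+\mu(\chi_B)&=\mu(\chi_A+\chi_B)\\
&=\mu(\chi_{A\cup B})+\mu(\chi_{A\cap B})\\
&=\mu(\chi_A)+\mu(\chi_{B\setminus A})+\mu(\chi_{A\cap B}).
\end{aligned}$$

The inequality for $B$ is therefore the sum of two valid inequalities with linearly independent normals. This is impossible for a facet of a full-dimensional polyhedron. Hence $\Gamma$ is a block system with $M_\Gamma=\operatorname{ex}$.

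Choose any $C(X)\in\Gamma(X)$ for each nonempty $X$. Then $C$ satisfies (A1) and (A3′) by Lemma 3.1 and Theorem 3.4(1). By Lemmas 2.2 and 2.3(2), it gives a dual greedy system for $P$. All its sets are facet sets. $\square$

Statement (c) fails if (A3′) is replaced by (A3).

**Example 1.** For $n\ge3$, let $P$ be defined by the $n+1$ inequalities $x(E)\le-1$ and $x(e)\le0$ $(e\in E)$. Choosing $E$ first and singletons afterwards works. This is a factor rule for $\mathcal F=2^E$, with $\mathcal B$ consisting of $E$ and the singletons.

Here $\mu(w)=-\min_ew(e)$, so $E$ is the only $\mu$-center of $E$. Every dual greedy system for $P$ therefore has $C(E)=E$. Condition (A3) then forces $C(X)=X$ for all $X$, and the system must have $2^n-1$ inequalities.

## 5. Nondegenerate dual greedy systems

System (2.1) is *nondegenerate* if exactly $n$ of its inequalities are tight at each vertex. The optimal solutions of (2.2) are the nonnegative representations of $w$ by the rows tight at an optimal vertex. Nondegeneracy is therefore equivalent to (2.2) having a unique optimal solution for every $w\in\mathbb R_+^E$. In particular, a nondegenerate dual greedy system satisfies (A1).

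**Theorem 5.1.** *Let $C$ be any choice function that works for $f$, and suppose that (2.1) is nondegenerate. Then $P(f)$ is convex-geometric if and only if $C$ satisfies (A3′). In that case one of the convex geometries representing $P(f)$ contains all the others.*

**Proof.** The "if" part follows from Theorem 4.4. Conversely, if $P(f)$ is convex-geometric, Theorem 4.4(c) gives a choice function $C'$ that satisfies (A1) and (A3′) and works for the facet system. The facet system is a subsystem of (2.1), so the runs of both $C$ and $C'$ give optimal solutions of (2.2). By uniqueness they have the same coefficient vectors. Thus $\Gamma_C=\Gamma_{C'}$ by Lemma 3.2, and Lemma 3.3 transfers (A3′) from $C'$ to $C$.

Let $M$ and $\mathcal F$ be constructed from $C$ as in the proof of Theorem 4.2. Then $\mathcal F$ represents $P(f)$. Let $\mathcal F'$ be another representing geometry, with extreme point operator $\operatorname{ex}'$, and let $Z\in\mathcal F'$ be nonempty. By Lemmas 2.2, 2.3 and 4.3, $\operatorname{ex}'(Z)$ is a union of facet sets $A$ that are $\mu$-centers of $Z$.

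For such an $A$, and for $w\in\mathbb R_+^Z$ and $t\ge0$, the vector $\lambda(w)+t\delta_A$ is optimal for $w+t\chi_A$. By uniqueness it equals $\lambda(w+t\chi_A)$, so $A\in\Gamma_C(Z)$. Hence $\operatorname{ex}'(Z)\subseteq M(Z)$. Every set reachable for $\operatorname{ex}'$ is thus reachable for $M$, that is, $\mathcal F'\subseteq\mathcal F$. $\square$

**Example 2.** Let $E=\{1,2,3,4\}$ and consider

$$x_1+x_2\le-2,\qquad x_3+x_4\le-2,\qquad x_2+x_3\le-1,\qquad x\le0.$$

Let $C(X)$ be the first of $12,34,23,1,2,3,4$ contained in $X$. Problem (2.2) maximizes $2y_{12}+2y_{34}+y_{23}$, with the singleton variables as slacks. If $y_{12}<\min(w_1,w_2)$, we can improve the solution by raising $y_{12}$ slightly and lowering $y_{23}$ by at most the same amount. The same holds for $y_{34}$. Thus every run gives the unique optimum, and the system is dual greedy and nondegenerate.

The basis $(12,34,23,3)$ contains a bad triple. By Theorem 5.1, no convex geometry represents this polyhedron, although every row of the system is an interval.

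Every choice function classified in Theorem 4.2 occurs in a nondegenerate system. For $\mathcal B=\mathcal F\setminus\{\emptyset\}$ this is essentially the stellar subdivision theorem of Billera, Hsiao and Provan [1]. For $\mathcal F=2^E$ it corresponds to the existence of nestohedra [7,13]. The proof uses the usual lexicographic weights.

**Theorem 5.2.** *If $C$ satisfies (A1) and (A3′), then $C$ works for some $f$ for which (2.1) is nondegenerate.*

**Proof.** Let $C$ be a factor rule of $(\mathcal F,\mathcal B)$. List $\mathcal B$ as $K_1,\dots,K_m$ in order of nonincreasing size, and put $A_l=\operatorname{ex}(K_l)$. These are the distinct members of $\mathcal A$.

We claim that $\lambda(w)$ is the lexicographically largest feasible solution of (2.2). Let $S=\operatorname{supp}w\ne\emptyset$, and let $A_l$ be the first set contained in $S$. Then $K_l$ lies in some factor $K_p$ of $\operatorname{cl}(S)$, and $A_p\subseteq S$ by (4.1). The ordering forces $p=l$, so $A_l$ is a block of $S$ in (4.3). By Lemma 3.1,

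$$\lambda(w)=t\delta_{A_l}+\lambda(w-t\chi_{A_l}),\qquad t=\min\nolimits_{A_l}w.$$

Every feasible solution vanishes before position $l$ and is at most $t$ there. The claim follows by induction on $|S|$.

Consider the linear space of dependencies $\sum_lz_l\chi_{A_l}=0$. Its *elementary vectors* are its nonzero vectors of minimal support. There are finitely many up to scaling, and every vector of the space is a sum of elementary vectors conforming to it in sign [14].

Put $f(A_l)=-N^{m-l}$. Choose $N$ so large that $f\cdot z>0$ for every elementary vector $z$ whose first nonzero entry is negative. Let $y\ne\lambda(w)$ be feasible, and decompose $y-\lambda(w)$ conformally. For each summand $z$, the vector $\lambda(w)+z$ is feasible, so the first nonzero entry of $z$ is negative by the claim. Hence $f\cdot y>f\cdot\lambda(w)$. Thus $\lambda(w)$ is the unique optimum, and Lemma 2.3(1) completes the proof. $\square$

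Finally we remove the choice function from the criterion. Let $P$ be a dual greedy polyhedron that is *simple*, meaning that each vertex lies on exactly $n$ facets. For distinct facet sets $A,R$, write $A\to R$ if

$$A\cap R\ne\emptyset\quad\text{and}\quad\mu(\chi_{A\cup R})=\mu(\chi_A)+\mu(\chi_{R\setminus A}).$$

**Theorem 5.3.** *A simple dual greedy polyhedron $P$ is convex-geometric if and only if there are no three distinct facet sets $A,B,R$ whose facets have a common point and which satisfy*

$$A\to R,\qquad B\to R,\qquad B\not\to A,\qquad A\cap R\not\subseteq B.\tag{5.1}$$

*For a simple polyhedron given by an explicit rational dual greedy system, this can be decided in polynomial time, without access to a choice function.*

**Proof.** By Lemmas 2.2, 2.3 and 4.3, each nonempty $X$ has a $\mu$-center $C(X)$ that is a facet set. This $C$ works for the facet system, which is nondegenerate.

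Each basis of $C$ consists of the facet sets at a vertex. Conversely, let $A_1,\dots,A_n$ be the facet sets at a vertex. Then $\sum_i\delta_{A_i}$ is the unique dual optimum for $\sum_i\chi_{A_i}$, so these sets form a basis in some order. As $P$ is pointed, facets have a common point exactly when their sets occur in a common basis.

Let $A,R$ be intersecting members of a basis, with $A$ before $R$. Then $A$ is a $\mu$-center of $A\cup R$, so $A\to R$. We cannot also have $R\to A$: both sets would then have coefficient at least $1$ in the unique dual optimum for $\chi_{A\cup R}$. Thus the arrow gives the order of intersecting members of a basis.

Consequently every bad triple satisfies (5.1). Conversely, suppose that three members of a basis satisfy (5.1). Both $A$ and $B$ precede $R$. If $A$ precedes $B$, then $(A,B,R)$ is bad. Otherwise $A\cap B=\emptyset$, and $(B,A,R)$ is bad. The criterion now follows from Theorem 5.1.

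For a system with $m$ inequalities, finding the facets and checking all triples takes $O(m^3)$ linear programs of polynomial size. $\square$

**Remark 2.** Both assertions of Theorem 5.1 need nondegeneracy. Every choice function works for $f=0$, including that of Example 2, and $P(0)=-\mathbb R_+^E$ is convex-geometric.

For the second assertion, take $E=\{1,2,3\}$ and the system $x_1+x_2\le-1$, $x_1+x_3\le-1$, $x\le0$. Its support function is $-\min(w_1,w_2+w_3)$. It is represented by $2^E\setminus\{\{1,2\}\}$ and by $2^E\setminus\{\{1,3\}\}$. It is not represented by $2^E$, since $E$ is not a center of itself.

Theorem 4.4 does cover degenerate polyhedra, but we do not know whether the existence of the choice function in (c) can be decided in polynomial time for them.
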